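# A Short Proof of Posterior Consistency in Bayesian Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the posterior consistency theorem of Pelenis (2012) for regression with mean-zero, covariate dependent error densities under a kernel stick-breaking prior. The covariates are bounded. The prior has sufficiently large support and is restricted by a bound on the conditional error variance, which the true errors satisfy strictly. The regression function is identified, and is either linear, or uniformly Lipschitz in the covariates and continuous in the parameter. The Kullback-Leibler property follows from an $L^1$ approximation and an inequality between two normal densities. A compactness argument replaces the construction of tests. The original continuity and local lower bound conditions on the true density are weakened to one entropy condition. Moment and support conditions that the original proof uses implicitly are made explicit, and examples show that the printed statements fail without such conditions.

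**Keywords:** posterior consistency, conditional moment restriction, kernel stick-breaking process, Kullback-Leibler support

**JEL Classification:** C11, C14

# 1 Introduction

A regression model defined by $\mathbb E[y|x]=h(x,\theta_0)$ leaves the shape of the error distribution free to change with $x$. A Bayesian analysis therefore needs a prior on families of error densities that have mean zero at every $x$. Pelenis (2012) built such a prior by mixing centered pairs of normal densities with the kernel stick-breaking weights of Dunson and Park (2008). His main result is that the posterior is consistent for $\theta_0$ and weakly consistent for the error densities. This paper gives a simpler proof of that result, including the two approximation theorems on which it rests. All comparisons refer to the 2012 working paper rather than the later journal article, Pelenis (2014).

The original proof has three stages. The first adapts the method of Norets (2010). It partitions the response and covariate spaces, adjusts the grid to restore the zero mean, applies Riemann sum estimates from Norets and Pelenis (2012), and constructs a dominating function. The second passes from finite mixtures to stick-breaking mixtures through several intermediate densities and another dominated convergence argument. The third builds tests for the regression parameter, one family for each quadrant. Related results without the mean restriction are due to Pati et al. (2013) and Norets and Pelenis (2014).

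Each stage can be shortened. In the first, it is enough to approximate in $L^1$ and then mix in a little of one fixed normal density. Discretizing by conditional expectation preserves the mean and the variance bound automatically. In the second, a slightly widened normal density nearly dominates the original one at every point. This handles perturbations of the mixture components and of $\theta$ together. In the third, no tests have to be constructed. The theorem of Schwartz (1965) gives weak consistency for the law of $(y,x)$, and under a variance bound weak convergence of that law forces convergence of the regression function.

Several ingredients come from earlier work. The cyclic repetition of sticks and the rewriting of logit weights as kernel weights are ideas of Pelenis (2012). He also uses the decomposition of a centered law into two-point laws, familiar from the Skorokhod embedding. Localization by logit weights is from Norets (2010). Mixing in a fixed density to control a logarithm is a standard device. Nguyen (2026) uses a normal density for this purpose, under the same entropy and moment conditions as ours, for continuous positive densities without covariates or a mean restriction. Domination by a wider normal density is common in bracketing arguments, as in Genovese and Wasserman (2000). Strengthening weak consistency by a deterministic argument is also a known strategy; see Bariletto and Walker (2026, Proposition 2). We prove everything that we use, apart from Schwartz's theorem and textbook analysis and probability.

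Section 2 describes the models and Section 3 states the results. Section 4 gives examples that explain the hypotheses. The proof is in Section 5.1 of the Appendix. Section 5.2, which the proof does not use, shows how to obtain restricted priors by conditioning.

# 2 Restricted Moment Model

Let $(y_i,x_i)$, $i=1,2,\dots$, be i.i.d. with law $F_0$ on $\mathbb R\times\mathcal X$, where $\mathcal X\subset\mathbb R^d$ is a Borel set. Write $\nu$ for the law of $x$, $f_0(y|x)$ for the conditional density, and $\mathbb E$ for expectation under $F_0$. The regression function $h(x,\theta)$, $\theta\in\Theta\subset\mathbb R^p$, is known and measurable. Put
$$h_0=h(\cdot,\theta_0),\qquad \epsilon=y-h_0(x),\qquad g_x(z)=f_0(z+h_0(x)|x).$$
For a density $q$ on $\mathbb R$, let $v(q)=\int z^2q(z)\,dz$.

A parameter $\theta$ and a family of error densities $f=(f_x)$ define the law
$$P_{\theta,f}(dy,dx)=f_x(y-h(x,\theta))\,dy\,\nu(dx).$$
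The Kullback-Leibler (KL) divergence between $F_0$ and this law is
$$d_{KL}(\theta,f)=\mathbb E\log\frac{g_x(\epsilon)}{f_x(y-h(x,\theta))}.$$

Let $N(z;m,\sigma^2)$ denote the normal density. Both models below are mixtures of the mean-zero densities
$$f_2(z;\psi)=\pi N(z;\mu,\sigma_1^2)+(1-\pi)N\Big(z;-\frac{\pi\mu}{1-\pi},\sigma_2^2\Big),$$
where $\psi=(\pi,\mu,\sigma_1,\sigma_2)\in\Psi=(0,1)\times\mathbb R\times(0,\infty)^2$. The weights are built from the kernel $K_\varphi(x,\Gamma)=\exp(-\varphi\|x-\Gamma\|^2)$, $\varphi>0$.

## 2.1 Finite Smoothly Mixing Regression

The finite model has error densities
$$s_x=\sum_{j=1}^k\alpha_j(x)f_2(\cdot\,;\psi_j),\qquad \alpha_j(x)=\frac{a_jK_\varphi(x,\Gamma_j)}{\sum_{l=1}^k a_lK_\varphi(x,\Gamma_l)},\qquad a_j>0. \tag{1}$$
The factor $\exp(-\varphi\|x\|^2)$ cancels, so these are exactly the linear logit weights with slopes $2\varphi\Gamma_j$ and intercepts $\log a_j-\varphi\|\Gamma_j\|^2$. In particular, the same weights can be written with any other $\tilde\varphi>0$, by replacing $\Gamma_j$ with $\varphi\Gamma_j/\tilde\varphi$ and adjusting $a_j$.

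## 2.2 Infinite Smoothly Mixing Regression

The infinite model has error densities
$$f_x=\sum_{j=1}^\infty p_j(x)f_2(\cdot\,;\psi_j),\qquad p_j(x)=V_jK_\varphi(x,\Gamma_j)\prod_{l<j}\big(1-V_lK_\varphi(x,\Gamma_l)\big). \tag{2}$$
Under the unrestricted prior $\Pi_0$ all parameters are independent, with $\theta\sim\Pi_\theta$, $\varphi\sim\Pi_\varphi$, $\Gamma_j\sim H$ and $\psi_j\sim G_0$. Each $V_j$ has a beta distribution whose parameters may depend on $j$. As in the original model, priors on (2) are required to satisfy $\sum_jp_j(x)=1$ for all $x$, almost surely. Write $v_j=v(f_2(\cdot\,;\psi_j))$.

The consistency theorem concerns a prior restricted by a large bound $L$ on the conditional variance. Pelenis (2012) does not specify how the restriction is imposed. We allow any method that keeps the initial segments of (2) that are compatible with the bound. A prior $\Pi$ on the same parameters is called a *restriction of $\Pi_0$ at level $L$* if the following hold.

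- **(R1)** $\Pi$-almost surely, $v(f_x)\le L$ for all $x$.
- **(R2)** For every $J$, let $O$ be any open set of values of $(\theta,\varphi,(V_j,\Gamma_j,\psi_j)_{j\le J})$ on which $\sup_x\sum_{j\le J}p_j(x)v_j<L$. If $\Pi_0(O)>0$, then $\Pi(O)>0$.

Suppose, for example, that $\mathcal X$ is bounded and $G_0$ has full support. Conditioning $\Pi_0$ on $\{\sup_xv(f_x)<L\}$ gives a restriction if $v_1$ has finite prior mean. If the $V_j$ are identically distributed, it does so whenever that event has positive probability. Both facts are checked in Section 5.2.

# 3 Consistency Properties

**Assumption 1.** $\mathcal X$ is bounded, $\mathbb E[\epsilon|x]=0$, $\mathbb E\epsilon^2<\infty$, and $\mathbb E\log^+f_0(y|x)<\infty$.

In place of the last condition, Pelenis (2012) assumes that $f_0$ is almost surely continuous and that, for some $\delta>0$,
$$\mathbb E\log\frac{f_0(y|x)}{\inf_{|z-y|<\delta,\ \|t-x\|<\delta}f_0(z|t)}<\infty. \tag{3}$$
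Since $f_0(\cdot|x)$ integrates to one, the infimum is at most $1/(2\delta)$. Hence (3) implies our entropy condition (compare Nguyen, 2026, Lemma 4.17).

**Theorem 1.** *Let Assumption 1 hold, and let $L\in(0,\infty]$ satisfy $v(g_x)<L$ for $\nu$-almost all $x$. For every $\kappa>0$ there are $k$ and $a_j>0$, $\Gamma_j\in\mathcal X$, $\psi_j\in\Psi$, $j\le k$, such that for all sufficiently large $\varphi$ the mixture (1) satisfies*
$$d_{KL}(\theta_0,s)<\kappa\qquad\text{and}\qquad\sup_xv(s_x)<L.$$

The choice $L=\infty$ is always allowed. The idea is that an $L^1$ approximation is substantially too small only on a set of small probability, and on that set a fixed normal component controls the logarithm.

We say that $F_0$ is in the *KL support* of a prior if the prior gives positive probability to $\{d_{KL}<\kappa\}$ for every $\kappa>0$.

**Assumption 2.**

1. $\theta_0\in\operatorname{supp}\Pi_\theta$, and $h(\cdot,\theta)-h_0\to0$ in $L^2(\nu)$ as $\theta\to\theta_0$.
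2. $G_0$ has support $\Psi$.
3. Either $\mathcal X\subset\operatorname{supp}H$ and $\Pi_\varphi$ has unbounded support, or $\operatorname{supp}H=\mathbb R^d$.

**Theorem 2.** *Under Assumptions 1 and 2, $F_0$ is in the KL support of $\Pi_0$. If $v(g_x)<L$ for $\nu$-almost all $x$, then $F_0$ is also in the KL support of every restriction of $\Pi_0$ at level $L$.*

The proof finds an open set of initial segments on which (2) is bounded below, pointwise, by almost all of (1). The remaining terms of (2) can only increase the density. The second assertion is the one needed for consistency, and it is not verified separately in the original argument.

For the main theorem, consider neighborhoods
$$\mathcal W=\Big\{(\theta,f):\ \|\theta-\theta_0\|<\rho,\ \ \Big|\iint u_l(z,x)\,\big(f_x(z)-g_x(z)\big)\,dz\,\nu(dx)\Big|<\delta\ \text{ for all } l\Big\},$$
where $\rho,\delta>0$ and the $u_l$ are finitely many bounded continuous functions.

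**Theorem 3.** *Let Assumptions 1 and 2 hold, let $v(g_x)<L<\infty$ for $\nu$-almost all $x$, and let $\Pi$ be a restriction of $\Pi_0$ at level $L$. Suppose that either*

*(a) $h(x,\theta)=x'\theta$ and $\mathbb E[xx']$ is nonsingular, or*

*(b) $h$ is Lipschitz in $x$ with a constant common to all $\theta$, and $\mathbb E|h(x,\theta)-h_0(x)|\ge\xi\|\theta-\theta_0\|$ for some $\xi>0$ and all $\theta$.*

*Then, for every $\mathcal W$,*
$$\Pi\big(\mathcal W^c\mid (y_i,x_i)_{i\le n}\big)\to0\qquad F_0^\infty\text{-almost surely}.$$
*Under Assumption 1 and (a) or (b), the same conclusion holds for any prior on $\theta$ and mean-zero error densities that satisfies (R1) for some finite $L$ and has $F_0$ in its KL support.*

Case (a) gives Theorem 3 of Pelenis (2012). His condition that every open quadrant has positive probability implies that $\mathbb E[xx']$ is nonsingular, because for each $u\neq0$ we have $x'u>0$ on some open quadrant. Nonsingularity also permits an intercept. Case (b) gives his Corollary 1, with its Lipschitz condition understood uniformly in $\theta$.

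Some of our hypotheses are absent from the original statements, although the original proofs rely on them.

- **Moments.** The printed assumption is that $\mathbb E[y^2|x]$ is finite at each $x$. The original proof of Theorem 1 integrates $\epsilon^2$ under $F_0$, and that of Theorem 3 uses $\sup_xv(g_x)<\infty$. Our Theorem 3 applies to every $L$ above this supremum.
- **Support.** The original proof of Theorem 2 ends by assuming that the prior charges neighborhoods of arbitrary finite parameter vectors. Parts 2 and 3 of Assumption 2, together with (R2), ask for less.
- **Continuity in $\theta$.** The original proof of Theorem 2 holds $\theta$ at $\theta_0$. Passing to a set of positive prior probability requires some continuity in $\theta$. In the linear case this is automatic.

# 4 Examples

The following examples show that the printed moment and support conditions are not sufficient. They play no part in the proofs.

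**Example 1 (moments).** Let $x$ be uniform on $[-1,1]$, $h(x,\theta)=x\theta$ and $\theta_0=0$. With $t_3$ the Student density with three degrees of freedom, put
$$f_0(y|x)=\Big(1-\frac{|x|}2\Big)t_3(y)+\frac{|x|}2\,x^2\,t_3(x^2y).$$
This density is continuous and has mean zero and finite variance at every $x$. It satisfies (3), because $t_3(y)/2\le f_0(y|x)\le t_3(0)$ and $\mathbb E\log(1+|y|)<\infty$. However, $\mathbb E|y|=\infty$. The entropy inequality
$$\mathbb E|y|\le d_{KL}(\theta,f)+\log\int e^{|y|}\,dP_{\theta,f}$$
shows that $d_{KL}=\infty$ for every finite mixture. The same holds for $\Pi_0$-almost every infinite mixture if $\iint e^{|z|}f_2(z;\psi)\,dz\,G_0(d\psi)<\infty$.

Consistency under (R1) also fails here, since in general it forces $v(g_x)\le L$ almost everywhere. Indeed, for bounded continuous $b\ge0$ and $A>0$, the inequality $\iint b(x)\min(z^2,A)f_x(z)\,dz\,d\nu\le L\int b\,d\nu$ passes to weak limits.

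**Example 2 (support).** The printed conditions allow $G_0$ to be concentrated on $\mu=0$. All error densities in (2) are then symmetric, so asymmetric errors cannot be estimated consistently.

They also allow both $H$ and $\Pi_\varphi$ to have bounded support. Then $K_\varphi\ge c>0$, so $p_j(x)\ge cV_j\prod_{l<j}(1-V_l)$. These lower bounds sum to $c$, and hence $\|f_x-f_t\|_1\le2-2c$ for all $x,t$. By Pinsker's inequality, normal errors whose variances differ by a large enough factor between two regions of positive probability are outside the KL support.

**Example 3 (the restriction).** The variance bound cannot in general be imposed on the individual components through $G_0$. Let $Z$ have a density $f_2$ with variance at most $L$. For large $A$, and a constant $C$ depending only on $L$,
$$P(Z>A)\le e^{-A^4/8}+e^{CA^6}P(Z\le-A^2)+CA^{-2}P(|Z|\le C/A). \tag{4}$$
To see this, consider a normal component with mean $m$ and standard deviation $\sigma$. If $m\le A/2$, the first term covers it when $\sigma\le1/A$, and the second when $\sigma>1/A$. If $m>A/2$, its weight is at most $4L/A^2$, and the other component has weight at least $1/2$ and mean in $[-4L/A,0]$. The third term then applies if that other component has standard deviation at most $1/A$, and the second applies otherwise.

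Inequality (4) passes to mixtures and their weak limits. Now take errors independent of $x$, with a smooth positive mean-zero density proportional to $z^{-7/2}$ in the right tail and to $e^{-z^4}$ in the left tail. They have finite variance and, with $h_0=0$, satisfy (3). For them the left side of (4) has order $A^{-5/2}$, while the right side is $O(A^{-3})$. So bounding the variance of every component destroys consistency, whatever the value of $L$.

# 5 Appendix

## 5.1 Proofs

**Lemma 1.** *Let $g$ be a density with mean zero and $v(g)<L\le\infty$. For every $\delta>0$ there is a finite mixture $q$ of densities $f_2$ with $\|q-g\|_1<\delta$ and $v(q)<L$.*

*Proof.* (Lemma 1)

Let $Z\sim g$, and let $U$ be an independent standard normal variable. Choose $\sigma>0$ so that $v(g)+\sigma^2<L$ and the density of $Z+\sigma U$ is within $\delta/2$ of $g$ in $L^1$. Let $\tilde Z$ be the conditional expectation of $Z$ given a finite partition of its range, fine enough that $E|Z-\tilde Z|<\sigma\delta/2$. Then $\tilde Z$ takes finitely many values $z_i$, has mean zero, and satisfies $E\tilde Z^2\le v(g)$.

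Let $q$ be the density of $\tilde Z+\sigma U$. Then $v(q)<L$. Also $\|q-g\|_1<\delta$, because $\|N(\cdot\,;a,\sigma^2)-N(\cdot\,;b,\sigma^2)\|_1\le|a-b|/\sigma$.

The law of $\tilde Z$ lies in the polytope $\{w\ge0:\sum w_i=1,\ \sum w_iz_i=0\}$. There are two equality constraints, so each vertex has at most two nonzero coordinates. The convolution of a vertex with the law of $\sigma U$ is therefore a density $f_2$, and $q$ is a convex combination of these. $\square$

*Proof.* (Theorem 1)

Fix a centered normal density $\omega$ with $v(\omega)<L$. It is itself a density $f_2$. Fix $t\in(0,1)$ with $-2\log(1-t)<\kappa/2$. By Assumption 1,
$$D=\log^+\frac{g_x(\epsilon)}{t\,\omega(\epsilon)}$$
is integrable. Choose $\delta>0$ so that $\mathbb E[D\mathbf 1_B]<\kappa/2$ whenever $F_0(B)\le6\delta/t$.

*Approximation in $L^1$.* The map $x\mapsto g_x$ is measurable into the separable space $L^1(\mathbb R)$. By Lusin's theorem it is continuous on a compact set $S\subset\mathcal X$ with $\nu(S)>1-\delta$. We may take $S$ inside the set where $g_x$ has mean zero and $v(g_x)<L$. Choose $r>0$ so that $\|g_x-g_{\tilde x}\|_1<\delta$ whenever $x,\tilde x\in S$ and $\|x-\tilde x\|\le2r$. Let $\Gamma_1,\dots,\Gamma_m\in S$ be an $r$-net of $S$, and let $q_i$ be given by Lemma 1 for $g_{\Gamma_i}$. Put
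$$u_x=\sum_{i=1}^m\beta_i(x)q_i,\qquad\beta_i(x)=\frac{K_\varphi(x,\Gamma_i)}{\sum_lK_\varphi(x,\Gamma_l)}.$$

For $x\in S$, the indices with $\|x-\Gamma_i\|>2r$ have total weight at most $me^{-3\varphi r^2}$, which is below $\delta$ for all large $\varphi$. The other indices satisfy $\|q_i-g_x\|_1<2\delta$. Thus $\|u_x-g_x\|_1\le4\delta$ on $S$, and
$$\int\|u_x-g_x\|_1\,\nu(dx)\le6\delta .$$

*From $L^1$ to KL.* Let
$$s_x=(1-t)u_x+t\omega=\sum_i\beta_i(x)\big[(1-t)q_i+t\omega\big].$$
Each bracket is a finite mixture of densities $f_2$ and has variance below $L$. Expanding the brackets shows that $s$ has the form (1), and $\sup_xv(s_x)<L$.

On the event $B=\{u_x(\epsilon)<(1-t)g_x(\epsilon)\}$ we have $g_x<(g_x-u_x)/t$ at $\epsilon$, so $F_0(B)\le6\delta/t$. The function $\log(g_x(\epsilon)/s_x(\epsilon))$ is at most $D$ on $B$ and at most $-2\log(1-t)$ off $B$. Hence $d_{KL}(\theta_0,s)<\kappa$. $\square$

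*Proof.* (Theorem 2)

For $\Pi_0$, set $L=\infty$. Given $\kappa>0$, take $s$ from Theorem 1. Denote its parameters by $\varphi^*$ and $(a_i,\Gamma_i^*,\psi_i^*)_{i\le k}$, scaled so that $\sum a_i=1$, and its weights by $\alpha_i$. We may assume that $\varphi^*\in\operatorname{supp}\Pi_\varphi$ and $\Gamma_i^*\in\operatorname{supp}H$. Under the first alternative in part 3 of Assumption 2, take $\varphi^*$ large. Under the second, rescale as in Section 2.1.

Fix a small $\delta\in(0,1)$. We choose open sets for the weights, the components and $\theta$ in turn.

*Weights.* Give index $j$ the type $i\in\{1,\dots,k\}$ if $j\equiv i \pmod k$. Let $J=kM$, and let $W_i(x)$ be the sum of $p_j(x)$ over the indices $j\le J$ of type $i$. First set $\varphi=\varphi^*$, and $(V_j,\Gamma_j)=(\lambda a_i,\Gamma_i^*)$ for $j\le J$ of type $i$, where $\lambda\in(0,1)$. In each round of $k$ breaks, type $i$ receives the fraction
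$$w_i(x)=\lambda a_iK_{\varphi^*}(x,\Gamma_i^*)\prod_{l<i}\big(1-\lambda a_lK_{\varphi^*}(x,\Gamma_l^*)\big)$$
of the stick left at the start of that round. With $w=\sum_iw_i$, it follows that
$$W_i=\frac{w_i}{w}\big(1-(1-w)^M\big).$$

The product over $l<i$ lies in $[1-\lambda,1]$, and $w$ is bounded away from zero on the compact closure $\overline{\mathcal X}$. Taking $\lambda$ small and then $M$ large gives
$$(1-\delta)\alpha_i(x)<W_i(x)<(1+\delta)\alpha_i(x)\qquad\text{for all }x\in\overline{\mathcal X},\ i\le k. \tag{5}$$
By continuity and compactness, (5) persists, with the $\alpha_i$ fixed, on an open neighborhood of the chosen $(\varphi,(V_j,\Gamma_j)_{j\le J})$.

*Components.* For $\tilde\sigma>\sigma$, the Cauchy-Schwarz inequality gives $(a+b)^2/\tilde\sigma^2\le a^2/\sigma^2+b^2/(\tilde\sigma^2-\sigma^2)$. Take $a=z-m$ and $b=m-\tilde m-\Delta$. Then, for all real $z$ and $\Delta$,
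$$N(z-\Delta;\tilde m,\tilde\sigma^2)\ \ge\ \frac{\sigma}{\tilde\sigma}\exp\Big(-\frac{(\tilde m-m)^2+\Delta^2}{\tilde\sigma^2-\sigma^2}\Big)N(z;m,\sigma^2).$$
Increase both variances in $\psi_i^*$ by a small $\tau>0$, and let $O_i$ be a small open neighborhood of the resulting point. Applying the inequality to both normal components gives, for all $\psi\in O_i$ and all $z,\Delta$,
$$f_2(z-\Delta;\psi)\ge(1-\delta)e^{-2\Delta^2/\tau}f_2(z;\psi_i^*),\qquad v(f_2(\cdot\,;\psi))\le v(f_2(\cdot\,;\psi_i^*))+\delta. \tag{6}$$
Require $\psi_j\in O_i$ for every $j\le J$ of type $i$.

*Regression parameter.* Put $\Delta(x)=h(x,\theta)-h_0(x)$. Require $\theta$ to lie in an open neighborhood of $\theta_0$ on which $2\,\mathbb E\Delta(x)^2/\tau<\delta$.

By independence and Assumption 2, these three requirements define an open set $O$ with $\Pi_0(O)>0$. On $O$, drop the terms $j>J$ from (2) and apply (5) and (6):
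$$f_x(y-h(x,\theta))\ge(1-\delta)^2e^{-2\Delta(x)^2/\tau}s_x(\epsilon).$$
Therefore, on $O$,
$$d_{KL}(\theta,f)<\kappa-2\log(1-\delta)+\delta .$$
The upper bounds in (5) and (6) also give
$$\sup_x\sum_{j\le J}p_j(x)v_j\le(1+\delta)\big(\sup_xv(s_x)+\delta\big).$$
For small $\delta$, the first bound is below $2\kappa$ and the second is below $L$. This proves the claim for $\Pi_0$ and, by (R2), for each restriction. $\square$

*Proof.* (Theorem 3)

By Theorem 2 it is enough to prove the last assertion. We use Schwartz's theorem in its standard weak form (Schwartz, 1965; Ghosh and Ramamoorthi, 2003, Section 4.4):

> For i.i.d. observations in a separable metric space and a prior on a dominated family of laws, if the true law is in the KL support of the prior, then the posterior probability of each of its weak neighborhoods tends to one almost surely.

Apply this to the laws $P_{\theta,f}$. It remains to show that, among pairs with mean-zero errors and $\sup_xv(f_x)\le L$, every pair for which $P_{\theta,f}$ is weakly close enough to $F_0$ lies in $\mathcal W$.

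Suppose not. Weak convergence is metrizable, so there are such pairs $(\theta_m,f^m)\notin\mathcal W$ with $P_m=P_{\theta_m,f^m}\to F_0$ weakly. Write $h_m=h(\cdot,\theta_m)$.

*Compactness.* Under $P_m$, the laws of $y$ are tight and $y-h_m(x)$ has second moment at most $L$. Hence the variables $h_m(x)$, with $x\sim\nu$, are tight.

In case (a) this forces $\theta_m$ to be bounded. Otherwise, along a subsequence with $\|\theta_m\|\to\infty$, the vectors $\theta_m/\|\theta_m\|$ would converge to a unit vector $u$ with $x'u=0$ almost surely, contradicting nonsingularity.

So in both cases the $h_m$ have a common Lipschitz constant. They are tight and $\mathcal X$ is bounded, so they are uniformly bounded. By the Arzelà-Ascoli theorem, along a subsequence $h_m-h_0$ converges uniformly to a bounded continuous function $b$.

*Identification of the limit.* The continuous function $b(x)(y-h_0(x))$ has bounded second moments under the laws $P_m$. By uniform integrability its means converge, and so
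$$\int b^2\,d\nu=\lim_m\int b\,(h_m-h_0)\,d\nu=\lim_m\int b(x)\big(y-h_0(x)\big)\,dP_m=\mathbb E[b(x)\epsilon]=0 .$$
Thus $\mathbb E|h_m(x)-h_0(x)|\to0$, which gives $\theta_m\to\theta_0$. In case (b) this is the identification assumption. In case (a) it holds because $u\mapsto\mathbb E|x'u|$ is a norm.

Finally, the law of $(y-h_0(x),x)$ under $P_m$ converges weakly to that of $(\epsilon,x)$ under $F_0$. By Slutsky's lemma, so does the law of $(y-h_m(x),x)$, which is $f^m_x(z)\,dz\,\nu(dx)$. Hence $(\theta_m,f^m)\in\mathcal W$ for large $m$ in the subsequence, a contradiction. $\square$

## 5.2 Conditioning on the Variance Bound

**Lemma 2.** *Let $\mathcal X$ be bounded, let $G_0$ have support $\Psi$, and let $R=\{\sup_xv(f_x)<L\}$ with $0<L<\infty$. Suppose that either (i) $v_1$ has finite mean $\bar v$ under $G_0$, or (ii) the $V_j$ are identically distributed and $\Pi_0(R)>0$. Then $\Pi_0(\cdot\,|R)$ is well defined and is a restriction of $\Pi_0$ at level $L$.*

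*Proof.* (Lemma 2)

We first show that $\sum_jv_j\sup_xp_j(x)<\infty$ almost surely. Condition on $\varphi$. The variables $c_l=\inf_xK_\varphi(x,\Gamma_l)$ are i.i.d. and positive, with mean $c>0$, and
$$\sup_xp_j(x)\le V_j\prod_{l<j}(1-c_lV_l).$$
In case (i), the expectation of the series given the $V_j$ is at most $\bar v\sum_jV_j\prod_{l<j}(1-cV_l)\le\bar v/c$.

In case (ii), $\log^+v_1$ must be integrable. Otherwise, for fixed $x$, the Borel-Cantelli lemma shows that $V_jK_\varphi(x,\Gamma_j)v_j$ exceeds any given exponential in $j$ infinitely often. By the strong law, $\prod_{l<j}(1-V_l)$ decays only exponentially. This would give $v(f_x)=\infty$ almost surely, contrary to $\Pi_0(R)>0$. Hence $\log^+v_j=o(j)$, while $\prod_{l<j}(1-c_lV_l)$ decays exponentially, and the series converges.

Now take $O$ as in (R2), with $\Pi_0(O)>0$. For some $\delta>0$ and $J'>J$, the event
$$O\cap\Big\{\sup_x\sum_{j\le J}p_j(x)v_j<L-2\delta\Big\}\cap\Big\{\sum_{j>J'}v_j\sup_xp_j(x)<\delta\Big\}$$
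has positive probability. It is independent of the event $\{v_j<\delta\text{ for }J<j\le J'\}$, which also has positive probability. Their intersection lies in $O\cap R$. Taking $O=\{v_1<L\}$ shows that $\Pi_0(R)>0$, and general $O$ gives (R2). Condition (R1) holds on $R$. $\square$
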